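# A Linearly Convergent Extension of ALT-MDM to Disjoint Convex Hulls of Strongly Convex Bodies

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kaown and Liu proved that their alternating MDM algorithm (ALT-MDM) converges for the convex hulls of two finite point sets. We replace the points by compact convex pieces, each accessed through its own support mapping, and add one closed-form step that is void when the pieces are points. The extended algorithm converges for arbitrary pieces. If the hulls are disjoint and each piece is a point or a strongly convex body, it converges linearly to a nearest pair from every start. The rate is explicit and requires neither uniqueness nor strict complementarity. If lower-dimensional ellipsoids are also admitted, as for cylinders and cones, convergence is linear for almost every translation of one hull. In contrast, on the hull of two discs, Gilbert's algorithm, the MDM algorithm, and the away-step method can have error at least $1/(48k)$ after $k$ steps, from a start that depends on $k$.**

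## I. INTRODUCTION

Many objects in collision detection are convex hulls of a few simple bodies. A capsule is the hull of two balls, a rounded box is the hull of eight, and a cylinder is the hull of two discs. In classification, hulls of ellipsoids arise when each data point carries a region of uncertainty. Such sets are generally neither polytopes nor strongly convex.

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be nonempty compact convex subsets of $\Re^l$, called *pieces*, and put

$$U=\operatorname{conv}(X_1\cup\cdots\cup X_m),\qquad V=\operatorname{conv}(Y_1\cup\cdots\cup Y_n).$$

We assume that a linear function can be minimized over each piece. The nearest point problem is

$$\min\{\|u-v\| : u\in U,\ v\in V\}. \tag{NPP}$$

Every solution $(u^*,v^*)$ has the same difference $w^*=u^*-v^*$, the point of least norm in $Z=U-V$. We write $\rho=\|w^*\|$ and $N=m+n$, and let $D>0$ bound the diameters of $U$ and $V$.

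Kaown and Liu [11] considered pieces that are single points. Their algorithm ALT-MDM applies the step of Mitchell, Dem'yanov, and Malozemov [18] to the two hulls in turn. Their main theorem states that $u_k-v_k\to w^*$, and gives no rate. Linear rates have since been proved for related algorithms on polytopes [9], [10], [14], [17]. Their constants depend on a finite list of points, and they do not cover curved pieces.

We extend the algorithm and the theorem to such pieces. Our main result, Theorem 2, assumes that $\rho>0$ and that every piece is a point or is strongly convex with radius $R$. It shows that $\|u_k-v_k\|^2-\rho^2$ is halved every

$$O\!\left(\Big(1+\frac R\rho\Big)\frac{N^2D^2}{\Phi^2}\right)$$

iterations, and that $u_k$ and $v_k$ each converge linearly. Here $\Phi$ is the facial distance of a finite set built from one point of each piece, and it is always positive. To our knowledge, no linear rate was known on this class for a method that uses only support points and closed-form steps. When all pieces are points, the result applies to ALT-MDM without modification.

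Section II recalls earlier methods. Section III presents the algorithm and the main theorem, together with results for arbitrary, flat, and uniformly convex pieces. Section IV shows that three classical methods have no such guarantee, and Section V concludes.

## II. SOME EXISTING WORK

The classical methods are easiest to describe for $V=\{0\}$. They store the iterate $w$ as a convex combination of a finite list of points. Let $\bar x$ minimize $\langle w,\cdot\rangle$ over $X_1\cup\cdots\cup X_m$, and let $\tilde x$ maximize it over the listed points of positive weight. Each method performs an exact line search, truncated to keep the weights nonnegative.

### A. Gilbert's Algorithm and Curved Sets

Gilbert's algorithm [7], an instance of the Frank–Wolfe method, searches along $\bar x-w$. Its error in the squared distance is $O(1/k)$. Braun, Pokutta, and Weismantel [1] obtained this order for an alternating version on two compact convex sets.

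When $\rho>0$, the rate is linear if the entire feasible set is strongly convex (Levitin and Polyak [15]). Quadratic contact with the supporting hyperplane at a single point also suffices (Dunn [5]). Uniform convexity of order $q>2$ gives $O(k^{-q/(q-2)})$ (Kerdreux, d'Aspremont, and Pokutta [13]). All three hypotheses fail when the nearest point lies on the side of a capsule.

### B. The MDM Algorithm and Polytopes

The MDM algorithm [18], also called the pairwise Frank–Wolfe method, searches along $\bar x-\tilde x$. The away-step method (see Guélat and Marcotte [8]) uses either $\bar x-w$ or $w-\tilde x$. Keerthi et al. [12] combined Gilbert and MDM steps for finite point sets.

López and Dorronsoro [17] proved linear convergence of MDM on polytopes. Lacoste-Julien and Jaggi [14] gave global rates in terms of the pyramidal width. Peña and Rodríguez [20] identified this width, for a finite set $A$, with the *facial distance*

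$$\Phi(A)=\min_F\ \operatorname{dist}\big(F,\operatorname{conv}(A\setminus F)\big)>0,$$

where $F$ ranges over the nonempty proper faces of $\operatorname{conv}A$. We set $\Phi(A)=D$ if $A$ is a single point. Iommazzo et al. [10] studied products of polytopes.

The closest recent result for NPP is that of Gupta [9], who proves an explicit linear rate for safeguarded MDM transfers between two polytopes. His bound has no factor $N^2$. It uses a fallback to away steps and a schedule different from that of ALT-MDM.

### C. Other Nonpolyhedral Results

Garber [6] obtains a linear rate on the spectrahedron with a pairwise step designed for that set. Ding, Fan, and Udell [3] and Bredies et al. [2] obtain fast rates under strict complementarity or nondegeneracy conditions, by solving a subproblem in several variables at each iteration. Methods for a maximum of smooth functions [19, Sec. 2.3] solve a quadratic program at each iteration, and cutting-plane methods have linear rates that depend on the dimension. The algorithm below solves no such subproblems.

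## III. THE EXTENDED ALGORITHM FOR NPP AND ITS CONVERGENCE

To treat both hulls alike, put $C_i=X_i$ and $C_{m+j}=-Y_j$. The index sets $I=\{1,\ldots,m\}$ and $J=\{m+1,\ldots,N\}$ are the two *sides*. Their hulls are $W_I=U$ and $W_J=-V$.

A *state* consists of one *marker* $p_i\in C_i$ for each piece, and weights $\lambda_i\ge0$ that sum to one on each side. It represents

$$u=\sum_{i\in I}\lambda_ip_i,\qquad v=-\sum_{i\in J}\lambda_ip_i,\qquad w=u-v=\sum_{i=1}^N\lambda_ip_i.$$

Let $s_i(y)$ denote a minimizer of $\langle y,\cdot\rangle$ over $C_i$. For a side $S$, define the *excess* of $x\in W_S$ and the *violation* of the state by

$$\xi_S(w,x)=\max_{z\in W_S}\langle w,x-z\rangle,\qquad \Delta_S=\max_{i\in S,\ \lambda_i>0}\xi_S(w,p_i).$$

The excess is $D$-Lipschitz in $w$. All ties below may be broken arbitrarily.

**Algorithm SLIDE-MDM for Solving NPP**

0) Choose any state and set $k=0$.

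1) Record the current $u,v,w$ as $u_k,v_k,w_k$.

2) *Slide.* For every $i$, compute
$$d_i=s_i(w_k)-p_i,\qquad g_i=-\langle w_k,d_i\rangle\ge0,\qquad t_i=\min\Big\{1,\frac{g_i}{2\|d_i\|^2}\Big\},$$
with $t_i=0$ if $d_i=0$. Replace every $p_i$ by $p_i+t_id_i$, and update $w$.

3) *Transfer on $S=I$.* If $\Delta_S=0$, do nothing. Otherwise choose a *donor* $i\in S$ of positive weight that attains $\Delta_S$, and a *receiver* $j\in S$ that minimizes $\langle w,s_j(w)\rangle$. The case $i=j$ is allowed. Put
$$d=s_j(w)-p_i,\qquad \theta=\min\{\lambda_i,\ \Delta_S/\|d\|^2\},$$
and perform, in this order,
$$\lambda_i:=\lambda_i-\theta,\qquad p_j:=\frac{\lambda_jp_j+\theta s_j(w)}{\lambda_j+\theta},\qquad \lambda_j:=\lambda_j+\theta.$$
This changes $w$ to $w+\theta d$.

4) Perform the same transfer on $S=J$, using the new $w$.

5) Increase $k$ by one and return to Step 1).

An iteration uses two support points per piece and $O(Nl)$ arithmetic operations. If all pieces are points, the markers never move. The algorithm is then exactly ALT-MDM, with the step lengths of [11, Lemma 3].

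We measure the error of $w\in Z$ by

$$e(w)=\|w\|^2-\rho^2=\|w-w^*\|^2+2\langle w^*,w-w^*\rangle, \tag{1}$$

and write $e_k=e(w_k)$. Both terms on the right are nonnegative. Since $w^*\in W_I+W_J$, every state satisfies

$$\tfrac12e(w)\le\langle w,w-w^*\rangle\le\Delta_I+\Delta_J. \tag{2}$$

Thus the violations provide a stopping test. We analyze the infinite sequence.

Let $w_k'$ and $w_k''$ be the vectors after Steps 2) and 3), and let $\Delta_k'$ be the value of $\Delta_I+\Delta_J$ after Step 2). The length of iteration $k$ is

$$\ell_k=\|w_k'-w_k\|+\|w_k''-w_k'\|+\|w_{k+1}-w_k''\|.$$

For a slide, put $\sigma=\sum_i\lambda_it_ig_i$, and write $\sigma_k$ for its value in iteration $k$.

**Lemma 1:** Each of Steps 2)–4) decreases $e$ by at least the squared displacement of any one of $u,v,w$. The slide decreases $e$ by at least $\sigma$. In particular,

$$\sigma_k\le e_k-e_{k+1},\qquad \ell_k^2\le3(e_k-e_{k+1}).$$

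*Proof:* In a slide, each displacement is at most $b=\sum_i\lambda_it_i\|d_i\|$. The weights sum to two, so

$$b^2\le2\sum_i\lambda_it_i^2\|d_i\|^2\le\sigma.$$

The decrease of $e$ is $2\sigma-\|w_k'-w_k\|^2\ge\sigma$. In a transfer, $\langle w,d\rangle=-\Delta_S$, so the decrease is $2\theta\Delta_S-\theta^2\|d\|^2\ge\theta^2\|d\|^2$. The bound on $\ell_k$ follows from the Cauchy–Schwarz inequality. ■

A transfer is *clipped* if $\theta=\lambda_i$. It may then make little progress despite a large violation. However, an emptied piece cannot again be a donor with a large violation until $w$ has moved. This idea occurs in qualitative convergence proofs (see [18] and Lin [16]). The next lemma makes it quantitative and allows the markers to move.

**Lemma 2:** Consider $T$ consecutive iterations of total length $L$. There is a set $G$ of at least $T-N$ of them such that

$$\sum_{k\in G}\Delta_k'\le(N+2)DL.$$

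*Proof:* For each piece, discard the first of these iterations, if any, in which it is the donor of a clipped transfer. Let $G$ consist of the remaining iterations.

A transfer that is not clipped has $\Delta_S=0$ or $\Delta_S=\theta\|d\|^2\le D\|\theta d\|$. The violations of all such transfers sum to at most $DL$.

Now fix $i\in S$. In any step, $p_i$ stays fixed or moves toward $s_i(w)$, where $w$ is the vector at the start of that step. This does not raise its excess with respect to that $w$. Hence one step raises $\xi_S(w,p_i)$ by at most $D$ times the displacement of $w$.

A clipped transfer from $i$ sets $\lambda_i$ to zero. Before $i$ can donate again, it must receive weight while $\lambda_i=0$, possibly in that same transfer. Its marker is then reset to a minimizer of $\langle w,\cdot\rangle$ over $W_S$, which has excess zero. The violation at the next clipped transfer from $i$ is therefore at most $D$ times the distance traveled by $w$ between the starts of the two clipped transfers. For fixed $i$ these portions of the path do not overlap. Summing over all pieces, the clipped transfers in $G$ have total violation at most $NDL$.

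Finally, Step 3) changes no weight or marker on side $J$, so it changes $\Delta_J$ by at most $D\|w_k''-w_k'\|$. Passing from the violations of the two transfers to $\Delta_k'$ thus adds at most $DL$ in total. ■

Call a piece $C_i$ on side $S$ *touching* if it contains a minimizer of $\langle w^*,\cdot\rangle$ over $W_S$. The first theorem extends Theorems 3 and 4 of [11] to arbitrary pieces, with identification understood at the level of pieces.

**Theorem 1:** For arbitrary compact convex pieces, $\|w_k-w^*\|^2\le e_k=O(1/k)$. After finitely many iterations, only touching pieces have positive weight or are chosen as receivers.

*Proof:* Suppose $e_{k_0}\le E$ and $e_{k_0+T}>E/2$, where $T\ge2N$. By Lemma 1, these $T$ iterations have length

$$L\le\sqrt{3TE/2}. \tag{3}$$

By (2), each has $\Delta_k'>E/4$. Lemma 2 and $N+2\le2N$ give $TE/8<2ND\sqrt{3TE/2}$, so $T<384N^2D^2/E$. Summing the halving times for $E=e_0,e_0/2,\ldots$ gives $e_k=O(1/k)$.

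If $C_i$ is not touching, there is $\gamma>0$ with $\xi_S(w^*,x)\ge2\gamma$ for all $x\in C_i$. From some iteration on, every point of $C_i$ has excess at least $\gamma$ at every step. Then $i$ is never a receiver. If $\lambda_i$ stayed positive, we would have $\Delta_k'\ge\gamma$ for all large $k$. Lemmas 1 and 2 would give $(T-N)\gamma\le(N+2)D\sqrt{3Te_0}$ for all $T$, which is impossible. ■

For faster rates we need to know how the pieces meet their supporting hyperplanes. A piece has *point contact* if $\langle w^*,\cdot\rangle$ has a unique minimizer $c_i$ on it. It is *flat* if it has more than one point and $\langle w^*,\cdot\rangle$ is constant on it.

Suppose every piece is of one of these two kinds. Given a state, put $\hat p_i=c_i$ for pieces with point contact and $\hat p_i=p_i$ for flat pieces. Define

$$\hat w=\sum_i\lambda_i\hat p_i,\qquad M=\sum_i\lambda_i\|p_i-\hat p_i\|,\qquad \Gamma=\sum_{C_i\text{ not flat}}\lambda_ig_i,$$

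where the $g_i$ belong to a slide from that state. Since $\hat w\in Z$, we have

$$\sum_i\lambda_i\langle w^*,p_i-\hat p_i\rangle\le\langle w^*,w-w^*\rangle\le\tfrac12e(w), \tag{4}$$

and every term of the sum is nonnegative. Also let $Z^*=\{z\in Z:\langle w^*,z-w^*\rangle=0\}$.

The facial distance of moving points can tend to zero, for example when three of them become collinear. We therefore apply polyhedral arguments only to the fixed points $c_i$, and control $M$ by curvature. Tseng's error bound for the group lasso [21] combines curvature and polyhedrality in a similar way. Part (a) of the next lemma is a form of the characterization in [20], and part (b) is the interior argument of [8].

**Lemma 3:** Suppose every piece has point contact or is flat, and one of the following holds.

(a) No piece is flat, and $\Phi=\Phi(A)$ for $A=\{c_i+c_j:i\in I,\ j\in J\}$.

(b) Every piece is touching, and $\Phi\in(0,2D]$ is such that $Z^*$ contains all points of its affine hull within distance $\Phi$ of $w^*$.

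Then $\Phi\le2D$. Moreover, for every state there are $z\in Z$, $\mu\in[0,1]$, and numbers $\kappa_i\in[0,\lambda_i]$ summing to $1-\mu$ on each side, such that

$$w^*=\sum_i\kappa_i\hat p_i+\mu z,\qquad \mu\le\frac{\|\hat w-w^*\|}{\Phi}. \tag{5}$$

*Proof:* (a) The bound $\Phi\le2D$ follows from $\operatorname{diam}A\le2D$. Applying (4) to a state that represents $w^*$ shows that its markers of positive weight are the $c_i$. Hence $w^*\in\operatorname{conv}A$.

Now take any state and write $a_{ij}=c_i+c_j$, so that $\hat w=\sum\lambda_i\lambda_ja_{ij}$. Consider all representations

$$w^*=\sum\kappa_{ij}a_{ij}+\mu z,\qquad 0\le\kappa_{ij}\le\lambda_i\lambda_j,\qquad \mu=1-\sum\kappa_{ij},\qquad z\in\operatorname{conv}A.$$

One exists with $\mu=1$. By compactness we may choose one with $\mu$ minimal. Let the $\kappa_i$ be the row and column sums of $(\kappa_{ij})$. It remains to bound $\mu$ when $\mu>0$.

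Let $F$ be the face of $\operatorname{conv}A$ that contains $z$ in its relative interior. Suppose some $a_{ij}\in F$ has $\kappa_{ij}<\lambda_i\lambda_j$. For small $\epsilon>0$ we can write $z=\epsilon a_{ij}+(1-\epsilon)z'$ with $z'\in F$. Raising $\kappa_{ij}$ by $\epsilon\mu$ then lowers $\mu$, a contradiction. Thus $F$ is proper and

$$y=\frac1\mu\sum(\lambda_i\lambda_j-\kappa_{ij})a_{ij}\in\operatorname{conv}(A\setminus F).$$

It follows that $\|\hat w-w^*\|=\mu\|y-z\|\ge\mu\Phi$.

(b) Here $\hat w\in Z^*$. Put $b=\|\hat w-w^*\|$. If $b=0$, take $\mu=0$ and $\kappa_i=\lambda_i$. Otherwise take

$$z=w^*+\frac\Phi b(w^*-\hat w)\in Z^*,\qquad \mu=\frac b{b+\Phi},\qquad \kappa_i=(1-\mu)\lambda_i.\quad ■$$

Representation (5) divides the work between the two kinds of step. Slides account for the weight that can stay in its piece, and transfers account for the remaining weight $\mu$.

**Lemma 4:** Assume the hypotheses of Lemma 3. Let $E,r,B>0$ be such that every state with $e(w)\le E$ satisfies

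$$\|w-w^*\|+M\le r,\qquad \Gamma\le E/8+B\sigma. \tag{6}$$

If $e_{k_0}\le E$, then $e_{k_0+T}\le E/2$ for every integer

$$T\ge\max\Big\{2N,\ 16B+3456\,\frac{N^2D^2r^2}{\Phi^2E}\Big\}.$$

*Proof:* Suppose $e_{k_0+T}>E/2$, and fix $k_0\le k<k_0+T$. Apply (5) to the state after the slide, whose markers we denote by $p_i'$. By (6), $\mu\le r/\Phi$. Writing $z=z_I+z_J$ with $z_S\in W_S$, we obtain

$$w_k'-w^*=\sum_{C_i\text{ not flat}}\kappa_i(p_i'-c_i)+\sum_{S=I,J}\ \sum_{i\in S}(\lambda_i-\kappa_i)(p_i'-z_S). \tag{7}$$

The inner product of the double sum with $w_k'$ is at most $\mu\Delta_k'$.

For the first sum, note that $\langle w_k,p_i'\rangle\le\langle w_k,p_i\rangle$ and $\langle w_k,c_i\rangle\ge\langle w_k,s_i(w_k)\rangle$. Therefore

$$\langle w_k',p_i'-c_i\rangle\le g_i+\ell_k\|p_i'-c_i\|.$$

The right side is nonnegative and $\kappa_i\le\lambda_i$. So the first sum in (7) contributes at most $\Gamma+r\ell_k$, where $\Gamma$ belongs to the slide of iteration $k$. By (2) and (6),

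$$\frac E4<\langle w_k',w_k'-w^*\rangle\le\frac E8+B\sigma_k+r\ell_k+\frac r\Phi\Delta_k'.$$

Sum over the set $G$ of Lemma 2, which has at least $T/2$ elements. Lemma 1 gives $\sum\sigma_k\le E/2$, and (3) holds. Since $\Phi\le2D$ and $N\ge2$,

$$\frac{TE}{16}<\frac{BE}2+rL\Big(1+\frac{(N+2)D}\Phi\Big)\le\frac{BE}2+\frac{3NDr}{\Phi}\sqrt{\frac{3TE}2}.$$

This says $T<8B+b\sqrt T$, where $b^2=3456N^2D^2r^2/(\Phi^2E)$. Using $b\sqrt T\le(T+b^2)/2$ gives $T<16B+b^2$, a contradiction. ■

We call $C_i$ *strongly convex with radius $R$* if, for every unit vector $y$, it lies in the ball of radius $R$ centered at $s_i(y)+Ry$. Equivalently,

$$\|x-s_i(y)\|^2\le2R\,\langle y,x-s_i(y)\rangle\qquad(x\in C_i,\ \|y\|=1). \tag{8}$$

A point satisfies (8) for every $R\ge0$. Balls and full-dimensional ellipsoids satisfy it for suitable $R$. We can now prove the main theorem.

**Theorem 2:** Suppose $\rho>0$ and every piece satisfies (8). Let $\Phi$ be the facial distance of $\{s_i(w^*)+s_j(w^*):i\in I,\ j\in J\}$, and put

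$$K=\left\lceil11000\Big(1+\frac R\rho\Big)\frac{N^2D^2}{\Phi^2}\right\rceil.$$

From every initial state and for every $k\ge0$, Algorithm SLIDE-MDM satisfies

$$\|(u_k-v_k)-w^*\|^2\le e_k\le2^{-\lfloor k/K\rfloor}e_0.$$

Moreover, there is a solution $(u^*,v^*)$ of NPP with $\|u_k-u^*\|+\|v_k-v^*\|=O(2^{-k/(2K)})$.

*Proof:* Put $\chi=R/\rho$. By (8), every piece has point contact and satisfies

$$\|x-c_i\|^2\le2\chi\langle w^*,x-c_i\rangle\qquad(x\in C_i). \tag{9}$$

So Lemma 3(a) applies. If $e(w)\le E$, then (4) and (9) give

$$\sum_i\lambda_i\|p_i-\hat p_i\|^2\le\chi E. \tag{10}$$

Hence $M\le\sqrt{2\chi E}$, and the first condition in (6) holds with $r^2=3(1+\chi)E$.

Since $\|w\|\ge\rho$, inequality (8) also gives $\|d_i\|^2\le2\chi g_i$. Thus $t_i\ge1/(4(1+\chi))$ whenever $d_i\ne0$, and the second condition holds with $B=4(1+\chi)$.

Because $ND/\Phi\ge N/2\ge1$, the number $K$ meets the requirement of Lemma 4 for every $E>0$. Therefore $e_{k+K}\le e_k/2$ for all $k$.

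By Lemma 1, both $\|u_{k+1}-u_k\|$ and $\|v_{k+1}-v_k\|$ are at most $2\sqrt{e_k}$. Summing these geometrically decreasing bounds shows that both sequences converge at the stated rate. Their limits lie in $U$ and $V$ and differ by $w^*$. ■

Cylinders and cones require discs in $\Re^3$, which do not satisfy (8). The next theorem covers them and places no condition on pieces that are not touching.

**Theorem 3:** Suppose every touching piece is flat, or has point contact and satisfies (9) for some $\chi\ge0$. If some touching piece is flat, suppose also that $w^*$ lies in the relative interior of $Z^*$. Then, from every initial state, $(u_k,v_k)$ converges to a solution of NPP with error $O(\omega^k)$ for some $\omega<1$.

*Proof:* Deleting the pieces that are not touching changes neither $w^*$ nor $Z^*$. By Theorem 1, a tail of the run is a run of the algorithm on the touching pieces alone. We may thus assume that all pieces are touching, so that Lemma 3 applies. Choose one $\chi$ for all pieces with point contact.

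Let $e(w)\le E$. As before, (10) holds and we may take $r^2=3(1+\chi)E$. If $C_i$ is not flat, then (9) and the definition of $s_i(w)$ give

$$\|s_i(w)-c_i\|^2\le2\chi\langle w^*-w,s_i(w)-c_i\rangle.$$

Hence $\|s_i(w)-c_i\|\le2\chi\sqrt E$. With (10), this yields

$$\sum_{C_i\text{ not flat}}\lambda_i\|d_i\|^2\le(2\chi+16\chi^2)E\le16(1+\chi)^2E.$$

For every $t\in[0,1]$, the definition of $t_i$ implies $t_ig_i\ge tg_i-t^2\|d_i\|^2/2$. Therefore

$$\sigma\ge t\Gamma-8t^2(1+\chi)^2E.$$

Taking $B=64(1+\chi)^2$ and $t=1/B$ proves the second condition in (6). The halving time in Lemma 4 is again independent of $E$, and the proof ends as for Theorem 2. ■

**Corollary 1:** Suppose every piece is an affine image of a strongly convex set, for example a point, a segment, a disc, or an ellipsoid. For Lebesgue-almost every $\tau\in\Re^l$, the conclusion of Theorem 3 holds for the hulls $U$ and $V+\tau$.

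*Proof:* Fix $\tau$, and let $w^*$ and $Z^*$ refer to the translated problem. Write a piece as $o+QP$, where $Q$ is linear and $P$ is strongly convex with radius $R$. If $Q^Tw^*=0$, the piece is flat or a point. Otherwise, (8) for $P$ in the direction of $Q^Tw^*$ gives point contact and (9), with $\chi=R\|Q\|^2/\|Q^Tw^*\|$.

For the relative interior condition we use a theorem of Drusvyatskiy and Lewis [4]. If $f:\Re^l\to\Re$ is convex, then for almost every $\tau$, each minimizer $y$ of $f-\langle\tau,\cdot\rangle$ satisfies $\tau\in\operatorname{ri}\partial f(y)$. Take

$$f(y)=\tfrac12\|y\|^2+\max_{z\in U-V}\langle y,z\rangle.$$

Then $\partial f(-w^*)=-w^*+\tau+Z^*$. This set contains $\tau$, so $-w^*$ is the minimizer. The theorem gives $w^*\in\operatorname{ri}Z^*$ for almost every $\tau$. ■

Finally, the rate of [13] for one uniformly convex body carries over to hulls of such bodies. Balls of the $q$-norm with $q>2$ are an example.

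**Theorem 4:** Suppose $\rho>0$, and there are $q>2$ and $H>0$ such that

$$\|x-s_i(y)\|^q\le H\langle y,x-s_i(y)\rangle$$

for all $i$, all $x\in C_i$, and all unit vectors $y$. Then $e_k=O(k^{-q/(q-2)})$.

*Proof:* Every piece has point contact, so Lemma 3(a) applies. Let $0<E\le e_0$ and $e(w)\le E$. By (4), $\sum_i\lambda_i\|p_i-c_i\|^q\le HE/(2\rho)$. Hölder's inequality lets us take $r=O(E^{1/q})$.

Also $\|d_i\|^q\le Hg_i/\rho$. Hence $1/t_i=O(E^{2/q-1})$ for every piece with $g_i\ge E/16$. The other pieces contribute at most $E/8$ to $\Gamma$, so we may take $B=O(E^{2/q-1})$. Lemma 4 gives a halving time of $O(E^{2/q-1})$. Summing over $E=e_0,e_0/2,\ldots$ proves the claim. ■

## IV. A COMPARISON ON TWO DISCS

We compare the algorithms analytically on one planar problem. Let $X_1$ and $X_2$ be the unit discs centered at $(-1,2)$ and $(1,2)$, and let $V=\{0\}$. Then $w^*=(0,1)$, $R=\rho=1$, $N=3$, $D=4$, and $\Phi=2$. By Theorem 2, SLIDE-MDM halves its error in a fixed number of iterations from every state. The methods of Sections II-A and II-B do not.

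**Theorem 5:** For this problem and every $k\ge1$, there is a convex combination of two extreme points of $U$ from which Gilbert's algorithm, the MDM algorithm, and the away-step method all have $\|w_k\|-\rho\ge1/(48k)$.

*Proof:* Put $h=1/(36k)$ and choose $\varphi\in(0,\pi/2)$ with $1-\cos\varphi=h$. Then $\varphi\ge\sqrt{2h}>2h$. Define

$$b_\pm(\psi)=\big(\pm(1+\sin\psi),\ 2-\cos\psi\big),$$

and start with weights $\frac12\pm\frac h4$ on $b_\pm(\varphi)$. Write $w=(\zeta,\eta)$. Initially $0<\zeta\le h$ and $\eta=1+h$.

We show by induction, over the first $k$ steps, that $|\zeta|\le2h\eta$ and that every listed point is $b_\pm(\psi')$ for some $\psi'\in[0,\varphi]$. These conditions imply $1\le\eta\le1+h$ and $|\zeta|\le1/2$. The new support point is $\bar x=b_\pm(\psi)$ with $\tan\psi=|\zeta|/\eta$, and its sign is opposite to that of $\zeta$ when $\zeta\ne0$. In particular, $\psi\le2h<\varphi$.

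Call a direction $d=(d^{(1)},d^{(2)})$ *shallow* if $|d^{(1)}|\ge1/2$ and $|d^{(2)}|\le h$. Along such a direction, the untruncated step size is at most

$$\frac{|\langle w,d\rangle|}{\|d\|^2}\le\frac{4h\eta}{|d^{(1)}|}\le9h.$$

The step thus lowers $\eta$ by at most $9h^2$. The untruncated minimizer is orthogonal to $d$ and has positive second coordinate, so it lies in the cone $|\zeta|\le2h\eta$. By convexity, a truncated step also stays in this cone. It therefore suffices to show that all search directions are shallow.

This is immediate for $\bar x-w$ and $w-\tilde x$. For MDM, add to the induction that $\zeta\ne0$ and that both initial points have positive weight. By symmetry, suppose $\zeta>0$. Then

$$\frac{\langle w,b_\pm(\psi')\rangle}{\|w\|}=2\cos\psi\pm\sin\psi-\cos(\psi\pm\psi'),$$

which is largest only at $b_+(\varphi)$. Hence $d=b_-(\psi)-b_+(\varphi)$ is shallow, with $d^{(2)}\ne0$. The first $k$ untruncated step sizes sum to at most $9hk=1/4$, which is less than either initial weight. So no step is truncated, and both weights stay positive. The new $w$ is orthogonal to $d$, which gives $\zeta\ne0$ again.

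After $k$ steps of any of the three methods,

$$\|w_k\|\ge\eta\ge1+h-9h^2k=1+\frac1{48k}.\quad ■$$

## V. CONCLUSIONS

One additional closed-form step extends ALT-MDM from finite point sets to finite families of compact convex pieces. For disjoint hulls of points and strongly convex bodies, both iterates converge at a global linear rate. For hulls that also contain lower-dimensional ellipsoids, convergence is linear for almost every translation.

The method needs a support mapping for each piece, and we make no linear-rate claim when only that of the whole hull is available. At the exceptional translations in Corollary 1 that Theorem 3 does not cover, we prove only the $O(1/k)$ bound. We have not optimized the factor $N^2$ or the numerical constants.
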